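\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cA}{\mathcal A}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\title{Optimal non-reversible drift for the convergence to equilibrium\\
of a nonlinear diffusion in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a Gaussian distribution on $\R^N$ with precision matrix $S$, Leli\`evre, Nier and Pavliotis showed that a constant antisymmetric perturbation of the overdamped Langevin dynamics raises the rate of convergence to equilibrium from the smallest eigenvalue of $S$ to $\Tr(S)/N$. We prove that the same rate is asymptotically achieved for non-convex potentials $\frac12x^TSx+\Phi(x)$, in the high-dimensional regime of discretized stochastic partial differential equations. The nonlinearity need not be small, and the energy barriers do not enter the leading order of the rate. The perturbation is a large multiple of an explicit matrix, and the prefactor is universal. We also show that the optimal rate, measured through the resolvent, lies asymptotically between $\Tr(S)/N$ and $2\Tr(S)/N$, and that both bounds are sharp. In even dimension, the optimal worst-case asymptotic variance is equivalent to $N/\Tr(S)$ for every such $\Phi$. The results apply to the stochastic Allen--Cahn equation.
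\end{abstract}

\section{Introduction}

\subsection{Motivation}

The overdamped Langevin dynamics $dX_t=-\nabla V(X_t)\,dt+\sqrt2\,dW_t$ is the basic tool for sampling the measure
\[
\mu(dx)=\psi_\infty(x)\,dx,\qquad \psi_\infty=e^{-V}\Big/\int_{\R^N}e^{-V}dx .
\]
Write $\la\cdot,\cdot\ra$ and $\|\cdot\|$ for the scalar product and the norm of $L^2(\mu)$, for functions as well as for vector fields. For matrices, $\|\cdot\|$ is the operator norm. The law of $X_t$ approaches $\mu$ at the rate given by the best constant $\lambda$ in the Poincar\'e inequality
\begin{equation}\label{e:poincare}
\lambda\Var(f)\le \cE(f):=\|\nabla f\|^2,\qquad f\in H^1(\mu).
\end{equation}
Convergence can be slow for two reasons: the potential may have both stiff and soft directions, and it may have several wells. A discretized stochastic partial differential equation with a double-well nonlinearity has both features. A non-reversible drift is known to remove the first difficulty when $V$ is quadratic. We show here that, in high dimension, it removes the two at once.

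\subsection{Non-reversible diffusion}

Let $\cA_N(\R)$ be the set of real antisymmetric matrices. For $J\in\cA_N(\R)$, the dynamics
\begin{equation}\label{e:sde}
dX_t=-(I+J)\nabla V(X_t)\,dt+\sqrt2\,dW_t
\end{equation}
also preserves $\mu$. Its generator is
\[
\cL_J=\cL_0+A_J,\qquad \cL_0=\Delta-\nabla V\cdot\nabla,\qquad A_J=-(J\nabla V)\cdot\nabla .
\]
We call $V$ \emph{admissible} if it is smooth, $V$ and $\frac12|\nabla V|^2-\Delta V$ tend to $+\infty$ at infinity, $|\nabla V|/(1+|V|)$ is bounded, and $\int V^2e^{-V}dx<\infty$. Then $H^1(\mu)$ is compactly embedded in $L^2(\mu)$ and $\cL_J$ generates a contraction semigroup, see Appendix~\ref{s:app}.

We use two measures of efficiency. The first is the pseudospectral gap
\[
\Psi(V,J)=\inf\big\{\|(\cL_J-i\omega)f\|:\ \omega\in\R,\ f\in D(\cL_J),\ \mu(f)=0,\ \|f\|=1\big\},
\]
in the spirit of~\cite{GGN}. It is a lower bound for the spectral gap of $\cL_J$. Unlike the spectral gap, it also controls the prefactor. Indeed, by a theorem of Wei~\cite{Wei}, a maximal accretive operator $L$ such that $\|(L-i\omega)f\|\ge\Psi\|f\|$ for all $\omega\in\R$ and $f\in D(L)$ satisfies $\|e^{-tL}\|\le e^{\pi/2-\Psi t}$. Hence the density $\psi_t$ of the solution to~\eqref{e:sde} obeys
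\begin{equation}\label{e:wei}
\|\psi_t-\psi_\infty\|_{L^2(\psi_\infty^{-1})}\le e^{\pi/2}\,e^{-\Psi(V,J)t}\,\|\psi_0-\psi_\infty\|_{L^2(\psi_\infty^{-1})},\qquad t\ge0 .
\end{equation}
The second is the worst-case asymptotic variance of time averages,
\[
\sigma^2(V,J)=\sup\big\{2\la f,(-\cL_J)^{-1}f\ra:\ f\text{ real},\ \mu(f)=0,\ \|f\|=1\big\}.
\]
Taking $\omega=0$ in the definition of $\Psi$ gives
\begin{equation}\label{e:compare}
\sigma^2(V,J)\le 2/\Psi(V,J).
\end{equation}
The problem is to optimize these two quantities over constant matrices $J$.

\subsection{Bibliography}

Non-reversible acceleration goes back to Hwang, Hwang-Ma and Sheu~\cite{HHS93,HHS05}. For $V=\frac12x^TSx$, Leli\`evre, Nier and Pavliotis~\cite{LNP} proved that the largest spectral gap of $\cL_J$ is $\Tr(S)/N$, constructed an optimal $J$, and estimated the prefactor. Their paper ends with two directions: Gaussian measures in infinite dimension, illustrated by the discrete Laplacian, and nonlinear metastable dynamics, illustrated by a double well. The Gaussian theory has since been developed in~\cite{GM,AS,DNP}.

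Much less is known about the optimal rate when $V$ is not quadratic. The closest result is due to Zhu, Marzouk, Spiliopoulos and Zhang~\cite[Theorem~5]{ZMSZ}. For $V=\frac12x^TSx+\Phi$ they obtain a spectral gap of at least $\Tr(S)/N-C\sup\|\nabla^2\Phi\|$. Their constant $C$ depends on $N$ and $J$, and $\nabla^2\Phi$ must be so small that $V$ is strictly convex. Potentials of this form are also considered numerically in~\cite{LPV}, for a related reversible perturbation. For several wells, with $N$ and $J$ fixed and the temperature going to zero, the perturbation changes only the prefactor of the Eyring--Kramers law~\cite{LM}.

When $J$ is replaced by $\alpha J$ and $\alpha\to\infty$, the rate is governed by the $H^1$ eigenfunctions of $A_J$~\cite{CKRZ,FHPS,FLLX}, and the variance by its $H^1$ first integrals~\cite{DLP,RS}. We rely on this reduction. It gives no numerical value by itself, because the eigenfunctions of a nonlinear Hamiltonian flow in high dimension are not known.

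Several classical ideas enter our proofs. Quadratic forms in $\nabla f$ with cross terms come from hypocoercivity~\cite{Villani}, and we use them as in the virial theorem. Chains of oscillators are a standard model of a heat bath~\cite{FKM}. The linear algebra extends the representation of a traceless symmetric matrix as the self-commutator of a weighted shift, see~\cite{Fong}. The Poincar\'e inequalities are obtained by the method of Helffer and Sj\"ostrand~\cite{HS}. The gain of a factor $2$ for functions with centered gradient was observed in~\cite{CFM} for uniformly convex potentials.

\subsection{Outline of the paper}

We study sequences of admissible potentials
\begin{equation}\label{e:VN}
V_N(x)=\tfrac12x^TS_Nx+\Phi_N(x),\qquad x\in\R^N,\qquad \tau_N=\frac{\Tr(S_N)}N,
\end{equation}
where $S_N$ is symmetric and non-negative, and $N\to\infty$ along some sequence of integers. We assume that there are constants $C_0,\kappa,\lambda>0$ and numbers $K_N\ge1$ such that:
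\begin{itemize}
\item[(H1)] $\|S_N\|\le C_0\tau_N$.
\item[(H2)] $\nabla^2\Phi_N\ge-\kappa I$ and $\|\nabla^2\Phi_N\|\le K_N$ on $\R^N$, and
\[
\eps_N:=\frac{1+K_N\Tr\big((I+S_N)^{-1/2}\big)}N\longrightarrow0 .
\]
\item[(H3)] The Poincar\'e inequality~\eqref{e:poincare} holds with the constant $\lambda$ for every $N$.
\end{itemize}
When $K_N$ is bounded, $\eps_N\to0$ means that every bounded interval contains only $o(N)$ eigenvalues of $S_N$. This property and (H1) hold for the usual discretizations of elliptic operators on bounded domains. The constant $\kappa$ may be arbitrarily large and $\lambda$ arbitrarily small, so $V_N$ may have many deep wells.

The proof does not require any description of the flow of $J\nabla V$. In Section~\ref{s:identity} we derive an identity satisfied by every $H^1$ eigenfunction of $A_J$, which reduces the problem to a matrix inequality. In Section~\ref{s:linalg} we solve this inequality by attaching to each slow mode a long chain of fast modes. Section~\ref{s:poincare} contains Poincar\'e inequalities with sharp constants on the fast modes. The main theorems are proved in Section~\ref{s:proofs}, and Section~\ref{s:AC} treats the Allen--Cahn equation. Appendix~\ref{s:app} collects what we need about the limit of large drift.

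\subsection{Main results}

In the first two theorems, each $o(1)$ is bounded in terms of $\eps_N,C_0,\kappa,\lambda$ only. The first theorem says that the Gaussian rate can be reached for every $\Phi_N$.

\begin{theorem}\label{t:rate}
Assume {\rm(H1)--(H3)}. For $N$ large there is an explicit $J_N\in\cA_N(\R)$, depending only on $S_N$ and $K_N$, such that
\[
\Psi(V_N,\alpha J_N)\ge(1-o(1))\frac{\Tr(S_N)}N
\]
for all $\alpha$ larger than some $\alpha_0(V_N)$. Thus, for $J=\alpha J_N$ and all $t\ge0$,
\[
\|\psi_t-\psi_\infty\|_{L^2(\psi_\infty^{-1})}\le e^{\pi/2}\exp\Big(-(1-o(1))\frac{\Tr(S_N)}N\,t\Big)\|\psi_0-\psi_\infty\|_{L^2(\psi_\infty^{-1})} .
\]
\end{theorem}

The second theorem concerns optimality. The suprema and infima are taken over all of $\cA_N(\R)$, so the competitors may depend on $\Phi_N$.

\begin{theorem}\label{t:opt}
Assume {\rm(H1)--(H3)}.
\begin{enumerate}
\item[(i)] One has $(1-o(1))\tau_N\le\sup_J\Psi(V_N,J)\le(2+o(1))\tau_N$.
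\item[(ii)] If $N$ is even, then
\[
\inf_J\sigma^2(V_N,J)=(1+o(1))\frac N{\Tr(S_N)},
\]
and $\alpha J_N$ achieves this asymptotic value for all large $\alpha$.
\item[(iii)] Both constants in {\rm(i)} are sharp. If $\Phi_N$ is quadratic, then $\sup_J\Psi(V_N,J)=(1+o(1))\tau_N$. For any $\Phi_N$ and even $N$, there are admissible potentials $V_N'$, with $V_N'-V_N$ arbitrarily small in $C^2_b(\R^N)$, such that $\sup_J\Psi(V'_N,J)=(2+o(1))\tau_N$.
\end{enumerate}
\end{theorem}

As an application, consider the periodic lattice with side $\ell$, mesh $h=\ell/n$ and $N=n^d$ sites. Put
\begin{equation}\label{e:AC}
V_N(x)=h^d\sum_i\Big(\tfrac12|\nabla_hu_i|^2+U(u_i)\Big),\qquad u=h^{-d/2}x,
\end{equation}
where $\nabla_h$ is the forward difference gradient. For $J=0$, equation~\eqref{e:sde} is the finite difference approximation of $\partial_tu=\Delta u-U'(u)+\sqrt2\,\xi$, with $\xi$ a space-time white noise.

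\begin{corollary}\label{c:AC}
Fix $\ell$, $d$ and $U$, and assume one of the following:
\begin{enumerate}
\item[(a)] $U$ is smooth, $U''$ is bounded, and $\liminf_{|u|\to\infty}U''(u)>0$;
\item[(b)] $d=1$ and $U(u)=a(u^2-b)^2$ with $a,b>0$.
\end{enumerate}
Then, as $h\to0$,
\[
(1-o(1))\frac{2d}{h^2}\le\sup_J\Psi(V_N,J)\le(1+o(1))\frac{4d}{h^2},
\]
and $\inf_J\sigma^2(V_N,J)=(1+o(1))\,h^2/(2d)$ for even $n$.
\end{corollary}

The mechanism behind these results gives an explicit bound in every dimension. Suppose that, in some orthonormal basis,
\begin{equation}\label{e:bounds}
S^-:=\diag(s_k^-)\le\nabla^2V(x)\le S^+:=\diag(s_k^+)\quad\text{for all }x,\qquad s_k^+>0,
\end{equation}
and let $c_1\ge\dots\ge c_N>0$. A \emph{chain} is a set of indices $k_1<\dots<k_n$ such that $s^-_{k_j}>0$ for $j\ge2$. No sign is required of $s^-_{k_1}$. The weights and the rate of the chain are
\begin{equation}\label{e:chain}
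w_j=s^+_{k_j}\prod_{i=2}^j\frac{s^-_{k_i}}{s^+_{k_i}},\qquad
\rho=\frac{\sum_{j}w_j}{\sum_{j}w_jc_{k_j}} .
\end{equation}

\begin{theorem}\label{t:finite}
Let $V$ be admissible and satisfy~\eqref{e:bounds}. Assume that $\Var(f)\le\sum_kc_k\|\partial_kf\|^2$ for all $f\in H^1(\mu)$. Given a partition of $\{1,\dots,N\}$ into chains, let $\rho_*$ be the smallest of their rates. Then the matrix $J$ of Proposition~\ref{p:chain} below satisfies
\[
\liminf_{\alpha\to\infty}\Psi(V,\alpha J)\ge\rho_* .
\]
\end{theorem}

Theorem~\ref{t:finite} follows from Propositions~\ref{p:large}, \ref{p:virial} and~\ref{p:chain}. For a Gaussian measure it gives exactly $\Tr(S)/N$, see Section~\ref{s:examples}.

\begin{remark}
The order of the limits matters. The barriers are fixed while $N\to\infty$, and the proof needs $N$ to be large compared with a power of $1/\lambda$. There is therefore no conflict with the low temperature asymptotics of~\cite{LM}.
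\end{remark}

\begin{remark}
As in~\cite{LNP}, the optimization is in continuous time and without constraint on $\|J\|$. The threshold $\alpha_0(V_N)$ comes from a compactness argument and is not estimated, so we make no claim about the cost of a time discretization. A large $J$ cannot be avoided, see Remark~\ref{r:size}.
\end{remark}

\section{A useful identity}\label{s:identity}

Let $V$ be admissible. The flow $\varphi_s$ of the vector field $-J\nabla V$ preserves $V$ and $\mu$, and $A_J$ generates the unitary group $f\mapsto f\circ\varphi_s$. An \emph{$H^1$ eigenfunction} is a complex function $f\in H^1(\mu)$ such that $A_Jf=i\omega f$ for some $\omega\in\R$. When $\omega=0$ we call it an \emph{$H^1$ first integral}. Set
\[
r(V,J)=\inf\Big\{\frac{\cE(f)}{\Var(f)}:\ f\text{ is a non-constant $H^1$ eigenfunction}\Big\},
\]
and let $r_0(V,J)$ be the same infimum over first integrals. The next statement is known in closely related forms~\cite{FHPS,FLLX,DLP}. We prove it in Appendix~\ref{s:app}.

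\begin{proposition}\label{p:large}
For every admissible $V$ and every $J\in\cA_N(\R)$,
\[
\liminf_{\alpha\to\infty}\Psi(V,\alpha J)\ge r(V,J),\qquad
\limsup_{\alpha\to\infty}\sigma^2(V,\alpha J)\le\frac2{r_0(V,J)} .
\]
\end{proposition}

To bound $r$ and $r_0$ from below we use only the following two facts.

\begin{proposition}\label{p:virial}
Let $V$ be admissible with bounded Hessian $H=\nabla^2V$. Let $Z$ be a real matrix and $J=Z-Z^T$.
\begin{enumerate}
\item[(i)] Every $H^1$ eigenfunction $f$ satisfies
\begin{equation}\label{e:virial}
\big\la\nabla f,\,(Z^THZ-ZHZ^T)\nabla f\big\ra=0 .
\end{equation}
\item[(ii)] If $J$ is invertible, every $H^1$ first integral $f$ satisfies $\mu(\nabla f)=0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $G=Z+Z^T$. Since $f\circ\varphi_s=e^{i\omega s}f$, the quantity $\la\nabla(f\circ\varphi_s),G\nabla(f\circ\varphi_s)\ra$ does not depend on $s$. By the chain rule and the invariance of $\mu$, it equals
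\[
\la R_s\nabla f,\,GR_s\nabla f\ra,\qquad R_s(x)=\big(\varphi_s'(\varphi_{-s}(x))\big)^T,
\]
where $\varphi_s'$ is the Jacobian matrix. The Jacobian of $-J\nabla V$ is $-JH$, which is bounded and continuous. Hence, as $s\to0$, $(R_s-I)/s$ is uniformly bounded and converges pointwise to $(-JH)^T=HJ$. Differentiating at $s=0$ by dominated convergence gives $\la\nabla f,(GHJ-JHG)\nabla f\ra=0$. This is~\eqref{e:virial}, because
\[
GHJ-JHG=2(Z^THZ-ZHZ^T).
\]

For (ii), the coordinate functions belong to $L^2(\mu)$ by the Poincar\'e inequality, and $A_Jx=-J\nabla V\in L^2(\mu)$. Since $A_J$ is skew-adjoint and $A_Jf=0$,
\[
0=\mu(f\,J\nabla V)=J\,\mu(\nabla f).\qedhere
\]
\end{proof}

The matrix $G$ plays the role of the metric in a hypocoercive estimate, but it does not have to be positive. This is what allows $V$ to have saddle points.

\section{The linear algebra problem}\label{s:linalg}

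\subsection{Solution by chains}

In view of~\eqref{e:virial}, we look for a matrix $Z$ such that $Z^THZ-ZHZ^T$ has a good lower bound, valid for all $H$ between $S^-$ and $S^+$.

Fix a partition into chains. For a chain $k_1<\dots<k_n$, with weights and rate given by~\eqref{e:chain}, define
\[
F_j=\sum_{i\le j}w_i(\rho c_{k_i}-1)\quad(0\le j\le n),\qquad
a_j=\frac{F_j}{w_j\,s^-_{k_{j+1}}}\quad(1\le j<n).
\]
We have $F_0=F_n=0$, and $\rho c_{k_i}-1$ is non-increasing in $i$. Hence $F_j\ge0$ and $a_j\ge0$. With $(e_k)$ the basis of~\eqref{e:bounds}, set
\begin{equation}\label{e:Z}
Z=\sum_{\text{chains}}\ \sum_{j=1}^{n-1}\sqrt{a_j}\;e_{k_{j+1}}e_{k_j}^T .
\end{equation}

\begin{proposition}\label{p:chain}
For every symmetric matrix $H$ with $S^-\le H\le S^+$,
\begin{equation}\label{e:LMI}
Z^THZ-ZHZ^T\ge\rho_*\diag(c_k)-I .
\end{equation}
Consequently, if $V$ is admissible and satisfies~\eqref{e:bounds}, and if $J=Z-Z^T$, then every $H^1$ eigenfunction satisfies $\cE(f)\ge\rho_*\sum_kc_k\|\partial_kf\|^2$.
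\end{proposition}

\begin{proof}
The left-hand side of~\eqref{e:LMI} is at least $Z^TS^-Z-ZS^+Z^T$. Each row and each column of $Z$ has at most one non-zero entry, so this last matrix is diagonal. Its entry at $k_j$ is
\[
a_js^-_{k_{j+1}}-a_{j-1}s^+_{k_{j-1}},
\]
where the first term is absent if $j=n$ and the second if $j=1$. The weights satisfy $w_js^+_{k_{j-1}}=w_{j-1}s^-_{k_j}$. The entry is therefore $(F_j-F_{j-1})/w_j=\rho c_{k_j}-1$, which proves~\eqref{e:LMI}. The last assertion follows by inserting~\eqref{e:LMI} in~\eqref{e:virial}.
\end{proof}

Under the assumptions of Theorem~\ref{t:finite}, this gives $r(V,J)\ge\rho_*$. The theorem then follows from Proposition~\ref{p:large}.

\subsection{Explicit computations in two cases}\label{s:examples}

Let first $V=\frac12x^TSx$, where $S$ has eigenvalues $0<s_1\le\dots\le s_N$. Take $s_k^\pm=s_k$, $c_k=1/s_k$ and a single chain. Then $w_k=s_k$ and $\rho=\Tr(S)/N$. We recover the optimal value of~\cite{LNP}, in the limit of large drift, with the tridiagonal matrix
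\[
J_{k+1,k}=-J_{k,k+1}=\Big(\frac1{s_ks_{k+1}}\sum_{i\le k}\Big(\frac{\Tr(S)}N-s_i\Big)\Big)^{1/2}.
\]

Let next $V(x,y)=V_0(x)+\frac12|y|^2$ on $\R^d\times\R^{nd}$. Here $V_0$ is admissible, $\|\nabla^2V_0\|\le K$, and $V_0$ has Poincar\'e constant $\lambda\le1$. By tensorization we may take $c_k=1/\lambda$ for the coordinates of $x$ and $c_k=1$ for those of $y$. Attach $n$ coordinates of $y$ to each coordinate of $x$. The weights of each chain are $(K,1,\dots,1)$, so
\[
\rho_*=\frac{K+n}{K/\lambda+n}.
\]
This equals $\lambda$ for $n=0$, exceeds $1/2$ for $n\ge K/\lambda$, and tends to $1$ as $n\to\infty$. A long enough chain thus imposes its own rate on a metastable coordinate.

\subsection{Construction of $J_N$}\label{s:JN}

Assume (H1)--(H3). We drop the index $N$ from $S,\Phi,K,\eps,\tau$, and take $N$ large. Let $\hat S=I+S$ have eigenvalues $1\le\hat s_1\le\dots\le\hat s_N$, and work in a corresponding orthonormal eigenbasis. Since $\|\nabla^2\Phi-I\|\le2K$, the bounds~\eqref{e:bounds} hold with $s_k^\pm=\hat s_k\pm2K$. By (H2),
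\begin{equation}\label{e:sum}
\sum_kK\hat s_k^{-1/2}\le\eps N,\qquad \eps\ge1/N .
\end{equation}
Jensen's inequality then gives $K\le\eps\sqrt{1+\tau}$. In particular $\tau\to\infty$ and $K=o(\tau)$.

Call the index $k$ \emph{fast} if $\hat s_k\ge K^2/\eps$, and \emph{slow} otherwise. The slow indices are $1,\dots,m$, and $m\le\sqrt\eps\,N$ by~\eqref{e:sum}. Put
\begin{equation}\label{e:ck}
B=\eps^{-1/8},\qquad c_k=\frac B{\hat s_k}\ \ (k\text{ slow}),\qquad c_k=\frac1{\hat s_k}\ \ (k\text{ fast}).
\end{equation}
The sequence $(c_k)$ is non-increasing.

\begin{proposition}\label{p:JN}
There is a matrix $J_N\in\cA_N(\R)$, depending only on $S$ and $K$ and invertible when $N$ is even, such that every $H^1$ eigenfunction satisfies
\begin{equation}\label{e:key}
\cE(f)\ge(1-o(1))\,\tau\sum_kc_k\|\partial_kf\|^2 .
\end{equation}
\end{proposition}

\begin{proof}
\emph{Classes of fast indices.} Let $p=\lfloor N/B\rfloor$, so that $N/p=(1+o(1))B$. Split the fast indices into the $p$ residue classes modulo $p$. Each class has at most $N/p+1\le2B$ elements. For $0\le i<p$, let $\Sigma_i$ be the sum of the $\hat s_k$ over the class of $N-i$. By monotonicity,
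\[
\Sigma_0\ge\Sigma_1\ge\dots\ge\Sigma_{p-1}\ge\Sigma_0-\hat s_N .
\]
The total of the $\Sigma_i$ is at least $N\tau-m\hat s_N$. Using (H1) and $m+p=o(N)$, we get for every $i$
\begin{equation}\label{e:class}
\Sigma_i\ge\frac{N\tau-(m+p)\hat s_N}p=(1-o(1))\frac{N\tau}p .
\end{equation}

\emph{The chains.} For a slow index $k$, let $\beta_k=s_k^+c_k=B(1+2K/\hat s_k)$. Then $1\le\beta_k\le3BK$, and by~\eqref{e:sum}
\[
\sum_{k\le m}\lceil\beta_k\rceil\le2B(m+2\eps N)\le6\eps^{3/8}N\le p .
\]
We can therefore assign $\lceil\beta_k\rceil$ classes to each slow index $k$, using no class twice. The index $k$ and its classes form one chain. Each remaining class forms a chain by itself.

\emph{The rates.} For a fast index, $|s_k^\pm/\hat s_k-1|\le2\eps/K$. Thus $s_k^->0$, as the definition of a chain requires, and $s_k^-/s_k^+\ge1-4\eps/K$. A chain contains at most $12B^2K$ fast indices. The products in~\eqref{e:chain} therefore lie between $1-48\eps^{3/4}$ and $1$. Consider a chain containing $g$ classes. Its slow index $k$, if there is one, has $\beta_k\le g$. By~\eqref{e:class},
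\[
\sum_jw_j\ge(1-o(1))\,g\,\frac{N\tau}p,\qquad
\sum_jw_jc_{k_j}\le g+(1+2\eps)\,g\Big(\frac Np+1\Big)=(1+o(1))\,g\,\frac Np .
\]
Hence $\rho_*\ge(1-o(1))\tau$. Let $Z$ be given by~\eqref{e:Z}. For odd $N$, take $J_N=Z-Z^T$ and apply Proposition~\ref{p:chain}.

\emph{Invertibility.} For even $N$, let $Z_\theta=Z+\theta\sum_{i\le N/2}e_{2i}e_{2i-1}^T$. The determinant of $Z_\theta-Z_\theta^T$ is a monic polynomial in $\theta$, so it is non-zero for all small $\theta>0$. Replacing $Z$ by $Z_\theta$ changes the left-hand side of~\eqref{e:LMI} by a matrix of norm at most $2(\hat s_N+2K)(2\theta\|Z\|+\theta^2)$. Choose $\theta$ so that this is at most $\eps$ and the determinant is non-zero, and put $J_N=Z_\theta-Z_\theta^T$. Then~\eqref{e:virial} gives $(1+\eps)\cE(f)\ge\rho_*\sum_kc_k\|\partial_kf\|^2$.
\end{proof}

\section{Poincar\'e inequalities in high dimension}\label{s:poincare}

It remains to compare the right-hand side of~\eqref{e:key} with the variance. We keep the assumptions and notation of Section~\ref{s:JN}.

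\begin{proposition}\label{p:poincare}
With $c_k$ given by~\eqref{e:ck}, every $f\in H^1(\mu)$ satisfies
\begin{align}
\Var(f)&\le(1+o(1))\sum_kc_k\|\partial_kf\|^2,\label{e:P1}\\
\Var(f)&\le\big(\tfrac12+o(1)\big)\sum_kc_k\|\partial_kf\|^2\qquad\text{if }\mu(\nabla f)=0.\label{e:P2}
\end{align}
\end{proposition}

It suffices to treat real functions with mean zero.

\subsection{Additional notation and a first inequality}

Let $P$ be the orthogonal projection of $\R^N$ onto the fast coordinates, and $Q=I-P$. We rescale the gradient and the Hessian:
\[
D=\hat S^{-1/2}\nabla,\qquad \tilde H=\hat S^{-1/2}\,\nabla^2V\,\hat S^{-1/2}.
\]
Since $\tilde H-I=\hat S^{-1/2}(\nabla^2\Phi-I)\hat S^{-1/2}$ and $\|P\hat S^{-1/2}\|\le\sqrt\eps/K$, we have at every point
\begin{equation}\label{e:delta}
\|P(\tilde H-I)\|\le\delta:=2\sqrt\eps .
\end{equation}
The adjoint of $D$ in $L^2(\mu)$ is $D^*F=\sum_k(F_kD_kV-D_kF_k)$. Two integrations by parts give Bochner's formula
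\begin{equation}\label{e:bochner}
\la D^*F,D^*F'\ra=\sum_{j,k}\la D_jF_k,D_kF'_j\ra+\la F,\tilde HF'\ra
\end{equation}
for smooth compactly supported vector fields. As $\tilde H$ is bounded, it extends to $F,F'\in H^1(\mu)$.

For a positive definite diagonal matrix $M$, the operator $\Gamma_M=D^*MD$ is essentially self-adjoint on $C_c^\infty$, see~\cite[Chapter~3]{BGL}. For $F=F'=MDu$, the sum in~\eqref{e:bochner} is $\sum_{j,k}M_{jj}M_{kk}\|D_jD_ku\|^2$. It follows that $Du\in H^1(\mu)$ for every $u$ in the domain of $\Gamma_M$.

\begin{lemma}\label{l:rough}
Let $\gamma_0=\lambda/(\lambda+\kappa+1)$. Then $\gamma_0\Var(f)\le\|Df\|^2$ for all $f\in H^1(\mu)$.
\end{lemma}

\begin{proof}
Let $\mu(f)=0$ and $u=(-\cL_0)^{-1}f$. By (H3), $\|\nabla u\|^2\le\|f\|^2/\lambda$. Since $-\cL_0=\Gamma_{\hat S}$, formula~\eqref{e:bochner} and (H2) give
\[
\|f\|^2\ge\la\nabla u,\nabla^2V\,\nabla u\ra\ge\|\hat S^{1/2}\nabla u\|^2-(\kappa+1)\|\nabla u\|^2 .
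\]
Hence $\|\hat S^{1/2}\nabla u\|^2\le\|f\|^2/\gamma_0$. We conclude from $\|f\|^2=\la\nabla f,\nabla u\ra\le\|Df\|\,\|\hat S^{1/2}\nabla u\|$.
\end{proof}

\subsection{Sharp constants on the fast modes}

The constant $\gamma_0$ still depends on the barriers. The next lemma moves this dependence onto the slow coordinates.

\begin{lemma}\label{l:improve}
Let $b\ge1$ and $\gamma>0$, and assume that $\gamma\Var(f)\le\|PDf\|^2+b\|QDf\|^2$ on $H^1(\mu)$. Then, for all $\eta>0$ and $f\in H^1(\mu)$,
\begin{equation}\label{e:improve}
\Big(1-\eta-\frac{\delta\sqrt b}\gamma\Big)\Var(f)\le\|PDf\|^2+\frac b{4\eta\gamma}\|QDf\|^2 .
\end{equation}
If $\mu(\nabla f)=0$, the term $\|PDf\|^2$ can be replaced by $\|PDf\|^2/(1+\gamma)$.
\end{lemma}

\begin{proof}
Let $f$ be real, with $\mu(f)=0$ and $\|f\|=1$. Put $M=P+bQ$, $u=\Gamma_M^{-1}f$ and $v=Du$. The assumption says that $\Gamma_M\ge\gamma$ on functions of mean zero, so $\la v,Mv\ra=\la f,u\ra\le1/\gamma$. Set $q=\la Df,Pv\ra$. Since $b\|Qv\|^2\le1/\gamma$,
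\begin{equation}\label{e:split}
1=\la Df,Mv\ra\le q+\sqrt{b/\gamma}\,\|QDf\|\le q+\eta+\frac b{4\eta\gamma}\|QDf\|^2 .
\end{equation}
To estimate $q$, apply~\eqref{e:bochner} with $F=Mv$ and $F'=Pv$. Since $D^*F=f$ and $D_jv_k=D_kv_j$, this reads
\[
q=\sum_{j\text{ fast}}\la Dv_j,MDv_j\ra+\la Mv,\tilde HPv\ra .
\]
We apply the assumption to each $v_j$. We also use~\eqref{e:delta} and $\|Mv\|\,\|Pv\|\le\sqrt b\,\la v,Mv\ra$. With $z=Pv-\mu(Pv)$ and $e=\delta\sqrt b/\gamma$, we obtain
\begin{equation}\label{e:qlow}
q\ge\gamma\|z\|^2+\|Pv\|^2-e .
\end{equation}
Therefore
\[
q=2q-q\le2\|PDf\|\,\|Pv\|-\|Pv\|^2+e\le\|PDf\|^2+e .
\]
Together with~\eqref{e:split}, this is~\eqref{e:improve}.

If $\mu(\nabla f)=0$, then $q=\la PDf,z\ra$. Since $\|Pv\|\ge\|z\|$, inequality~\eqref{e:qlow} now gives
\[
q\le2\|PDf\|\,\|z\|-(1+\gamma)\|z\|^2+e\le\frac{\|PDf\|^2}{1+\gamma}+e .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:poincare}]
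Note that $\sum_kc_k\|\partial_kf\|^2=\|PDf\|^2+B\|QDf\|^2$. Take $\eta=\eps^{1/20}$.

By Lemma~\ref{l:rough}, we may apply Lemma~\ref{l:improve} with $b=1$ and $\gamma=\gamma_0$. Its conclusion says that its assumption also holds with
\[
b_1=\frac1{4\eta\gamma_0},\qquad\gamma_1=1-\eta-\frac\delta{\gamma_0}=1-o(1).
\]
For $N$ large, $1\le b_1\le B$, which proves~\eqref{e:P1}.

Apply Lemma~\ref{l:improve} again, with $(b_1,\gamma_1)$. We have $\delta\sqrt{b_1}\to0$, $1+\gamma_1\to2$, and $b_1/(4\eta\gamma_1)=O(\eps^{-1/10})=o(B)$. This proves~\eqref{e:P2}.
\end{proof}

\section{Convergence to equilibrium and optimality}\label{s:proofs}

\subsection{The lower bound on the rate}

Combining~\eqref{e:key} with~\eqref{e:P1} gives
\begin{equation}\label{e:r}
r(V_N,J_N)\ge(1-o(1))\tau_N .
\end{equation}
For even $N$, the matrix $J_N$ is invertible, so first integrals have a centered gradient by Proposition~\ref{p:virial}(ii). We may then use~\eqref{e:P2}, and we get
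\begin{equation}\label{e:r0}
r_0(V_N,J_N)\ge(2-o(1))\tau_N .
\end{equation}
Theorem~\ref{t:rate} follows from~\eqref{e:r}, Proposition~\ref{p:large} and~\eqref{e:wei}.

\subsection{The obstruction due to the energy}

The energy $V$ is a first integral for every $J$. This limits the possible gain, as is well known~\cite{DLP,RS}. We compute the resulting bound.

\begin{lemma}\label{l:energy}
For every admissible $V$ and every $J$, one has $\sigma^2(V,J)\ge2\Var(V)/\cE(V)$.
\end{lemma}

\begin{proof}
For $u\in C_c^\infty$ and $f\in H^1(\mu)$, integration by parts gives
\begin{equation}\label{e:form}
\la f,-\cL_Ju\ra=\la(I+J)\nabla f,\nabla u\ra,\qquad\la J\nabla V,\nabla u\ra=0 .
\end{equation}
Both relations extend to $u\in D(\cL_J)$. Take $f=V-\mu(V)$ and $u=(-\cL_J)^{-1}f$. Then $\|f\|^2=\la\nabla V,\nabla u\ra$, and so $\la f,u\ra=\cE(u)\ge\|f\|^4/\cE(V)$.
\end{proof}

\begin{lemma}\label{l:varV}
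Under {\rm(H1)--(H3)}, $\Var(V_N)\ge(1-o(1))N/2$ and $\cE(V_N)=(1+o(1))N\tau_N$.
\end{lemma}

\begin{proof}
We have $\cE(V)=\mu(\Delta V)=N\tau+O(NK)$, and $K=o(\tau)$.

For the variance, let $F=PDV$ and $\zeta=D^*F$, which has mean zero. By~\eqref{e:delta}, $(1-\delta)P\le P\tilde HP\le(1+\delta)P$. Hence
\[
\la\zeta,V\ra=\|F\|^2=\mu\big(\Tr(P\tilde HP)\big)=(1+O(\delta))(N-m).
\]
By~\eqref{e:bochner},
\[
\|\zeta\|^2=\mu\big(\Tr\big((P\tilde HP)^2\big)\big)+\la F,\tilde HF\ra=(2+O(\delta))(N-m).
\]
The claim follows from $\Var(V)\ge\la\zeta,V\ra^2/\|\zeta\|^2$ and $m=o(N)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:opt}(i) and (ii)]
The two lemmas give $\sigma^2(V_N,J)\ge(1-o(1))/\tau_N$ for all $J$. With~\eqref{e:compare} and Theorem~\ref{t:rate}, this proves (i). For even $N$, inequality~\eqref{e:r0} and Proposition~\ref{p:large} give $\sigma^2(V_N,\alpha J_N)\le(1+o(1))/\tau_N$ for all large $\alpha$. This proves (ii).
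\end{proof}

\begin{remark}\label{r:size}
Let $\lambda_1$ be the spectral gap of $\cL_0$, and repeat the proof of Lemma~\ref{l:energy} with a corresponding eigenfunction $f$. The first relation in~\eqref{e:form} gives $\sigma^2(V,J)\ge2/((1+\|J\|^2)\lambda_1)$. By~\eqref{e:compare}, $\Psi(V,J)\le(1+\|J\|^2)\lambda_1$. Thus $\|J\|$ must grow at least like the square root of the gain.
\end{remark}

\subsection{Sharpness of the two constants}

The factor $2$ between~\eqref{e:r} and~\eqref{e:r0} is due to eigenfunctions with $\omega\ne0$. A small change of the potential destroys them.

\begin{lemma}\label{l:generic}
Let $V$ be admissible with bounded Hessian, and let $J\in\cA_N(\R)$. For $\theta\in[0,1]$, put $V^\theta=V+\theta\arctan(V-\min V)$. Then $V^\theta$ is admissible and $\|V^\theta-V\|_{C^2_b}=O(\theta)$. For almost every $\theta$, one has $r(V^\theta,J)=r_0(V^\theta,J)$.
\end{lemma}

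\begin{proof}
We may assume $\min V=0$. A non-negative function with bounded Hessian satisfies $|\nabla V|^2\le CV$. The first two assertions follow from this and from
\[
\nabla V^\theta=g_\theta(V)\nabla V,\qquad g_\theta(v)=1+\frac\theta{1+v^2}.
\]
The $L^2$ spaces associated with $V$ and $V^\theta$ coincide. An eigenfunction for $V^\theta$ with frequency $\omega$ satisfies $A_Jf=i\omega f/g_\theta(V)$, where $A_J$ is the operator associated with $V$.

Multiplication by $V$ and $-iA_J$ are strongly commuting self-adjoint operators on $L^2(\mu)$. Let $\nu$ be a finite measure on $\R^2$ with the same null sets as their joint spectral measure. Let $\nu'$ be its restriction to $\{(v,\xi):\xi\ne0\}$. If $V^\theta$ has a non-zero eigenfunction with $\omega\ne0$, then the curve $\{g_\theta(v)\xi=\omega\}$ has positive $\nu'$-measure. In that case the set
\[
\Omega_\theta=\{(v,\xi,v',\xi'):\ g_\theta(v)\xi=g_\theta(v')\xi'\}
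\]
has positive measure for $\nu'\otimes\nu'$.

Now $\nabla V=0$ almost everywhere on each level set of $V$. A function supported on a level set is therefore invariant under the flow. So $\nu'$ gives no mass to any line $\{v=\text{const}\}$, and $v\ne v'$ almost everywhere for $\nu'\otimes\nu'$. If $v,v'\ge0$ are distinct and $\xi\xi'\ne0$, the equation $g_\theta(v)\xi=g_\theta(v')\xi'$ has at most one solution $\theta$. By Fubini's theorem, $\Omega_\theta$ is negligible for almost every $\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:opt}(iii)]
If $\Phi_N$ is quadratic, $-\cL_J$ preserves the $N$-dimensional space of centered affine functions. Its trace on this space is $\Tr\nabla^2V_N=(1+o(1))N\tau_N$. So it has an eigenvalue there with real part at most $(1+o(1))\tau_N$, and this real part bounds $\Psi(V_N,J)$. This is the trace argument of~\cite{HHS93,LNP}.

For general $\Phi_N$ and $\theta$ small enough, $V_N^\theta$ satisfies (H1)--(H3) with $K_N+1$, $\kappa+1$ and $\lambda/2$. For (H3) this is the stability of the Poincar\'e inequality under bounded perturbations. Let $J$ be the matrix of Proposition~\ref{p:JN} for $S_N$ and $K_N+1$. By~\eqref{e:r0} and Lemma~\ref{l:generic}, $r(V_N^\theta,J)\ge(2-o(1))\tau_N$ for almost every small $\theta$. We conclude with Proposition~\ref{p:large} and part (i).
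\end{proof}

\section{The stochastic Allen--Cahn equation}\label{s:AC}

We prove Corollary~\ref{c:AC}. The constants $c,C>0$ depend only on $\ell,d,U$ and may change from line to line.

\subsection{Nonlinearity with bounded second derivative}

The potential~\eqref{e:AC} has the form~\eqref{e:VN}, with $S_N=-\Delta_h$ and $\nabla^2\Phi_N=\diag(U''(u_i))$. The eigenvalues of $S_N$ are
\[
\frac4{h^2}\sum_{j=1}^d\sin^2\frac{\pi k_j}n\ \ge\ \frac{16|k|^2}{\ell^2},\qquad k\in\mathbb Z^d\cap(-n/2,n/2]^d .
\]
Thus $\tau_N=2d/h^2$ and $\|S_N\|\le2\tau_N$. The number of eigenvalues in a bounded interval stays bounded.

In both cases (a) and (b) we can write $U=U_c+U_b$, with $U_c''\ge c$ and $U_b\in C_c^\infty$, and $V_N$ is admissible. The contribution of $U_b$ to $V_N$ is at most $\ell^d\sup|U_b|$ in absolute value. So (H3) holds, by the Bakry--\'Emery criterion and the Holley--Stroock perturbation lemma~\cite{BGL}. In case (a), (H2) holds with a constant $K_N$, and Theorem~\ref{t:opt} applies directly.

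\subsection{The quartic double well}

In case (b) the Hessian is unbounded. Since the flow preserves $V=V_N$, we can treat low and high energies separately. We use three elementary bounds:
\begin{equation}\label{e:apriori}
\max_i|u_i|^3\le C(1+V),\qquad|x|^2\le C\sqrt{1+V},\qquad x\cdot\nabla V\ge2V-C .
\end{equation}
For the first, both $\sum_i|u_{i+1}^3-u_i^3|$ and $\min_i|u_i|^3$ are at most $Ch\sum_i(1+|\nabla_hu_i|^2+u_i^4)$. The second follows from the Cauchy--Schwarz inequality, and the third from $uU'(u)\ge2U(u)-C$.

\emph{Truncation.} Put $\Lambda=N^{7/5}$. On $\{V<3\Lambda\}$ we have $|u_i|\le R:=C\Lambda^{1/3}$. Choose a smooth $\tilde U\le U$, equal to $U$ on $[-R,R]$, with $1\le\tilde U''\le CR^2$ outside this interval. The corresponding potential $\tilde V$ satisfies (H1) and (H3), the latter with the same $U_b$. It satisfies (H2) with $K_N=O(N^{14/15})$, because $\Tr((I+S_N)^{-1/2})=O(\log N)$ when $d=1$. Let $J_N$ be the matrix of Proposition~\ref{p:JN} for these data. Then~\eqref{e:r} and~\eqref{e:r0} hold for $\tilde V$. We show that they hold for $V$.

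Let $f$ be an $H^1$ eigenfunction for $V$, with $\mu(f)=0$ and $\|f\|=1$. Let $\bar r$ be the right-hand side of~\eqref{e:r0} if $f$ is a first integral and $N$ is even, and that of~\eqref{e:r} otherwise. Take smooth functions $\chi_1,\chi_2\ge0$ with $\chi_1^2+\chi_2^2=1$, $\chi_1=1$ on $(-\infty,1]$ and $\chi_1=0$ on $[2,\infty)$. Put $f_j=\chi_j(V/\Lambda)f$. On $\{V\le2\Lambda\}$,
\[
|\nabla V|^2\le C\big(\|S_N\|+\max_iu_i^2\big)V\le CN^2\Lambda .
\]
Expanding the gradients of $f_1$ and $f_2$ therefore gives
\begin{equation}\label{e:IMS}
\cE(f)\ge\cE(f_1)+\cE(f_2)-CN^2/\Lambda .
\end{equation}

\emph{Low energies.} The function $f_1$ is an eigenfunction with the same frequency as $f$. It has compact support in the open set $\{V<3\Lambda\}$, where $V=\tilde V$. So it is also an $H^1$ eigenfunction for $\tilde V$. On that set the Gibbs measure of $\tilde V$ equals $z\mu$ for a constant $z$, and $z\le1$ because $\tilde V\le V$. Hence
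\[
\cE(f_1)\ge\bar r\,\big(\|f_1\|^2-z|\mu(f_1)|^2\big)\ge\bar r\,\big(1-2\|f_2\|^2\big).
\]
Here we used $|\mu(f_1)|\le\|f-f_1\|\le\|f_2\|$, which follows from $1-\chi_1\le\chi_2$.

\emph{High energies.} For $g\in C_c^\infty$ and $\theta>0$, expanding $\|\nabla g-\theta xg\|^2\ge0$ gives
\[
\cE(g)\ge\int\big(\theta(x\cdot\nabla V-N)-\theta^2|x|^2\big)|g|^2\,d\mu .
\]
The weight is bounded below, so this extends to $H^1(\mu)$ by Fatou's lemma. Take $\theta=c\sqrt\Lambda$ with $c$ small. By~\eqref{e:apriori}, the weight is at least $\theta V/2$ on $\{V\ge\Lambda\}$ for $N$ large. Thus
\[
\cE(f_2)\ge c\Lambda^{3/2}\|f_2\|^2=cN^{21/10}\|f_2\|^2\ge2\bar r\,\|f_2\|^2,
\]
since $\bar r=O(N^2)$. By~\eqref{e:IMS}, $\cE(f)\ge\bar r-o(\tau_N)$. This proves~\eqref{e:r} and~\eqref{e:r0} for $V$.

\emph{The energy.} It remains to check the conclusions of Lemma~\ref{l:varV}. Choose $U_c$ even. The Gibbs measure built from $U_c$ is centered, and it is a log-concave perturbation of the Gaussian measure with precision $S_N+cI$. By the Brascamp--Lieb inequality~\cite[Theorem~5.1]{BL}, the centered moments of a linear function under such a measure are bounded by the Gaussian ones. The Gaussian variance of $u_i$ is $\ell^{-1}\Tr((S_N+cI)^{-1})\le C$. Reinstating $U_b$ changes the density by a bounded factor, so $\mu(u_i^4)\le C$. It follows that $\cE(V)=\mu(\Delta V)=N\tau_N+O(N)$.

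Next, $\zeta=x\cdot\nabla V-N$ has mean zero. Integration by parts gives $\la\zeta,V\ra=N$ and
\[
\|\zeta\|^2=\mu(x\cdot\nabla\zeta)=2N+h\sum_i\mu\big(u_i^2U''(u_i)-u_iU'(u_i)\big)=2N+O(1).
\]
Hence $\Var(V)\ge(1-o(1))N/2$. The proof of Theorem~\ref{t:opt}(i) and (ii) now applies, since Proposition~\ref{p:large} and Lemma~\ref{l:energy} require only admissibility. This proves Corollary~\ref{c:AC}.\qed

\appendix

\section{The limit of large drift}\label{s:app}

Let $V$ be admissible. The operator $-\cL_0$ is unitarily equivalent to $-\Delta+\frac14|\nabla V|^2-\frac12\Delta V$ on $L^2(dx)$, whose potential tends to $+\infty$. So $H^1(\mu)$ is compactly embedded in $L^2(\mu)$, and a Poincar\'e inequality holds.

The flow of $-J\nabla V$ is complete, because the sublevel sets of $V$ are compact. It preserves $C_c^\infty$, which is therefore a core for the skew-adjoint operator $A_J$. Thus $D(A_J)$ consists of the $f\in L^2(\mu)$ for which the distribution $A_Jf$ lies in $L^2(\mu)$.

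On $C_c^\infty$ we have ${\rm Re}\,\la f,-\cL_Jf\ra=\cE(f)$. This identity extends to the closure of $\cL_J$, whose domain is contained in $H^1(\mu)$. To see that the closure is maximal dissipative, let $u\in L^2(\mu)$ be real and orthogonal to $(1-\cL_J)C_c^\infty$. Then $u$ is smooth and $u=\cL_{-J}u$. Test this equation against $\chi_n^2u$, where $\chi_n=\chi(V/n)$ and $\chi$ is a smooth cutoff equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Since $A_J\chi_n=0$,
\[
\|\chi_nu\|^2+\cE(\chi_nu)=\|u\nabla\chi_n\|^2\le C\int_{\{V\ge n\}}u^2\,d\mu\longrightarrow0 .
\]
So $u=0$, and the closure generates the transition semigroup of~\eqref{e:sde} on $L^2(\mu)$.

\begin{proof}[Proof of Proposition~\ref{p:large}]
Let $\rho>\liminf_\alpha\Psi(V,\alpha J)$. There are $\alpha_j\to\infty$, $\omega_j\in\R$ and functions $f_j$ with $\mu(f_j)=0$, $\|f_j\|=1$ and $\|(\cL_{\alpha_jJ}-i\omega_j)f_j\|\le\rho$. Then $\cE(f_j)\le\rho$. Along a subsequence, $f_j\to f$ strongly in $L^2(\mu)$ and weakly in $H^1(\mu)$. The limit has $\Var(f)=1$ and $\cE(f)\le\rho$. Pair $(\cL_{\alpha_jJ}-i\omega_j)f_j$ with $\phi\in C_c^\infty$ and divide by $\alpha_j$. With the scalar product linear on the right, we get
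\[
\la A_J\phi,f_j\ra+i\frac{\omega_j}{\alpha_j}\la\phi,f_j\ra\longrightarrow0 .
\]
Choosing $\phi$ with $\la\phi,f\ra\ne0$ shows that $\omega_j/\alpha_j$ has a limit $\omega\in\R$. Letting $\phi$ vary gives $A_Jf=i\omega f$. Hence $r(V,J)\le\rho$.

For the variance, let $2\theta=\limsup_\alpha\sigma^2(V,\alpha J)$, and assume $\theta>0$. Choose $\alpha_j\to\infty$ and real functions $f_j$, with $\mu(f_j)=0$ and $\|f_j\|=1$, such that $u_j=(-\cL_{\alpha_jJ})^{-1}f_j$ satisfies $\la f_j,u_j\ra\to\theta$. We have $\cE(u_j)=\la f_j,u_j\ra\le\|u_j\|$, so $(u_j)$ is bounded in $H^1(\mu)$. Along a subsequence it converges in $L^2(\mu)$ to some $u\in H^1(\mu)$, with $\mu(u)=0$ and $\cE(u)\le\theta\le\|u\|$. The argument above, with $\omega_j=0$, gives $A_Ju=0$. Therefore $r_0(V,J)\,\theta^2\le\cE(u)\le\theta$, that is, $\theta\le1/r_0(V,J)$.
\end{proof}

\end{document}
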